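# A Short Proof of the Regret Bound for Formally Verified Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the regret bound for REVEL, the safe reinforcement learning algorithm of Anderson, Verma, Dillig and Chaudhuri. The original argument estimates the gradient bias caused by the shield through a covariance calculation, then imports a regret theorem for approximate mirror descent. We observe that this bias is zero at the policy where REVEL takes its gradient, because the invariant that certifies the shield also prevents every intervention. Where interventions do occur, one triangle inequality bounds the bias. A standard Bregman identity then gives the theorem, with explicit constants and no imported regret bound.

## 1 Introduction

A reinforcement learner can be kept safe by a *shield*, a verified controller that takes over whenever a monitor rejects the learner's action [1, 2]. Such interventions hide part of the policy gradient, so it is natural to ask how much performance they cost.

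Anderson et al. [3] study this question for REVEL, which repeatedly lifts a shield to a neurosymbolic policy, updates that policy, and projects it back to a shield. Their main theorem bounds the average regret after $T$ rounds by
$$O\left(\sigma\sqrt{1/T+\epsilon}+\beta+L_J\zeta\right).$$
Here $\beta$ and $\sigma^2$ bound the sampling bias and variance, $\epsilon$ bounds the projection error, $\zeta$ bounds the intervention probability, and $L_J$ is the smoothness constant of the cost.

Their proof has two layers. A bias lemma combines a covariance decomposition, coordinatewise Cauchy–Schwarz, Popoviciu's inequality and equivalence of norms. Its conclusion is then inserted into the regret theorem for PROPEL [4]. The first layer also leaves a gap. It bounds the covariance by a constant, written $c\sqrt B$, and absorbs that constant into $O(L_J\zeta)$, although it does not vanish with $\zeta$.

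In this paper, we replace the first layer by an observation about invariants. The lift copies the shield into the neural branch, and the monitor accepts everything that the shield proposes. Thus no gradient information is lost, and the term in $\zeta$ can be dropped. For policies that do trigger the shield, the lost information is the integral of a bounded vector over an event of probability at most $\zeta$. We then prove the second layer directly, by the classical mirror descent calculation.

To summarize, we contribute a complete proof of the theorem in under a page (Appendix A), a repair of the gap in its bias lemma, and an account of what its hidden constants must depend on. Section 4 and Appendix B are not needed for the proof.

## 2 Preliminaries

**Safe Exploration.** Consider a Markov decision process with transition kernel $P$, cost $c$, discount $\gamma\in(0,1)$, initial states $\mathcal S_0$ and unsafe states $\mathcal S_U$. A worst-case model supplies sets $P^\#(s,a)\supseteq\operatorname{supp}P(\cdot\mid s,a)$. We write $J(h)$ for the expected discounted cost of a policy $h$, and $Q^h$ for its state-action value function.

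**Formal Verification.** An *inductive invariant* for a policy $g$ is a set of states $\phi$ that contains $\mathcal S_0$, avoids $\mathcal S_U$, and satisfies
$$P^\#(s,a)\subseteq\phi\qquad\text{for all } s\in\phi,\ a\in\operatorname{supp}g(\cdot\mid s).\tag{1}$$

**Policy Gradients.** Let $\mathbb E_h$ denote expectation with $s$ drawn from the normalized discounted state distribution of $h$, and $a$ chosen by $h$. Like [3], we work in the differentiable setting of the policy gradient theorem [5], which states that
$$\nabla J(h)=\mathbb E_h[X],\qquad X=\frac{Q^h(s,a)\,\nabla\log h(a\mid s)}{1-\gamma}.\tag{2}$$

## 3 Learning Algorithm

We recall REVEL in the form analyzed in [3, Appendix B]. It uses a class $\mathcal G$ of shields, a class $\mathcal F\supseteq\mathcal G$ of neural policies, and a class $\mathcal H\supseteq\mathcal G$ of neurosymbolic policies $h=(g,\phi,f)$. Here $g\in\mathcal G$, $f\in\mathcal F$, and $\phi$ is an inductive invariant for $g$.

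In state $s$, the policy $h$ draws a proposal $a$ from $f$. If $P^\#(s,a)\subseteq\phi$, the monitor accepts, $h$ plays $a$, and we set $Z=1$. Otherwise $h$ follows $g$, and $Z=0$.

The learner differentiates only the neural branch. It therefore obtains the integrand of (2) when $Z=1$, and zero when the action comes from $g$. This gives the neural gradient of [3]:
$$\nabla_{\mathcal F}J(h)=\mathbb E_h[ZX].\tag{3}$$

Fix a regularizer $R$, with Bregman divergence $D_R(x,y)=R(x)-R(y)-\langle\nabla R(y),x-y\rangle$, and a learning rate $\eta>0$. Round $t$ starts from a shield $g_t$ with invariant $\phi_t$. The first shield $g_1\in\mathcal G$ is arbitrary and may be random.

**Lift.** Form $h_t=(g_t,\phi_t,g_t)$.

**Update.** Sample an estimate $\widehat\nabla_t$ of $\nabla_{\mathcal F}J(h_t)$, and define $h_t'$ by $\nabla R(h_t')=\nabla R(g_t)-\eta\widehat\nabla_t$. The step starts from the lifted shield, as in Algorithm 1 of [3] and in [4].

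**Project.** Compute a shield $g_{t+1}\in\mathcal G$ that approximates $p_t=\arg\min_{g\in\mathcal G}D_R(g,h_t')$, together with an invariant $\phi_{t+1}$.

The analysis in [3] evaluates the gradient at the current shield but still allows interventions. To retain that generality, we also allow *general lifts*: triples $h_t=(g_t,\phi_t,f_t)$ that equal $g_t$ as policies, but whose proposals may be rejected.

### 3.1 Theoretical Analysis

Let $\mathbb E_t$ condition on everything that precedes the sampling in round $t$. We use the hypotheses of [3] in the following form.

1. $\mathcal G\subseteq\mathcal H$ are convex subsets of a finite-dimensional inner product space, $\mathcal G$ is closed, and $\mathcal H$ has diameter $D<\infty$.
2. $J$ is convex on $\mathcal H$ and $\nabla J$ is $L_J$-Lipschitz. Consequently $G=\sup_{\mathcal H}\|\nabla J\|$ is finite.
3. $R$ is $\alpha$-strongly convex, meaning $D_R(x,y)\ge\frac\alpha2\|x-y\|^2$, and $\nabla R$ is $L_R$-Lipschitz.
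4. $\|\mathbb E_t\widehat\nabla_t-\nabla_{\mathcal F}J(h_t)\|\le\beta$ and $\mathbb E_t\|\widehat\nabla_t-\mathbb E_t\widehat\nabla_t\|^2\le\sigma^2$.
5. $\|g_{t+1}-p_t\|\le\epsilon$.
6. At each policy $h$ where a gradient is taken, $\mathbb E_h[1-Z]\le\zeta$ and $\|X\|\le M$.

In [3] the policy classes are called both vector spaces and bounded. We read them as bounded convex sets, as required by the theorem of [4] that is invoked there. The bound on $X$ is the one used in the original proof, which derives it from a floor $\delta$ on positive action probabilities and the boundedness of $Q^h$ and $\nabla h(a\mid s)$. Explicitly, one may take
$$M=\frac{\sup|Q^h|\cdot\sup\|\nabla h(a\mid s)\|}{(1-\gamma)\delta}.$$
For REVEL's own lift, we do not use Assumption 6 at all.

**Lemma 1.** *If $h=(g,\phi,g)$, then $\nabla_{\mathcal F}J(h)=\nabla J(h)$. For any $h$ satisfying Assumption 6, $\|\nabla_{\mathcal F}J(h)-\nabla J(h)\|\le M\zeta$.*

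**Theorem 1.** *Suppose Assumptions 1–5 hold, and let $g^*$ minimize $J$ over $\mathcal G$. For REVEL, put $b=\beta$. For general lifts satisfying Assumption 6, put $b=\beta+M\zeta$. Then for all $T\ge1$ and $\eta>0$,*
$$\operatorname{Reg}_T:=\mathbb E\left[\frac1T\sum_{t=1}^TJ(g_t)\right]-J(g^*)\le\frac{L_RD^2}{\eta T}+\frac{L_RD\epsilon}{\eta}+\frac{\eta(\sigma^2+G^2)}{2\alpha}+Db.\tag{4}$$
*In particular, the rate $\eta=\sqrt{(1/T+\epsilon)/\sigma^2}$ gives*
$$\operatorname{Reg}_T\le C\sigma\sqrt{1/T+\epsilon}+Db=O\left(\sigma\sqrt{1/T+\epsilon}+\beta+L_J\zeta\right),\tag{5}$$
*where $C=L_RD\max\{D,1\}+(1+G^2/\sigma^2)/(2\alpha)$.*

Bound (5) is Theorem 1 of [3], with the same convention that $O(\cdot)$ hides constants of the problem. The ratio $G/\sigma$ is hidden there too: the explicit bound in [3] contains $\eta(\sigma^2+G^2)/\alpha$, with $G$ also denoted by $L_J$. For general lifts the notation additionally hides $M/L_J$, much as [3] hides the ratio of a gradient norm to $L_J$.

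Section 4 shows that these dependencies cannot be removed in general. Appendix B shows that once $1/T+\epsilon$ is small enough, $C$ can be chosen to depend only on $D$, $\alpha$ and $L_R$.

## 4 Examples

We ask two questions about (5). Can its constant be uniform in $\sigma$ for all $T$? For general lifts, can it be uniform in $L_J$? Both answers are negative. In each example, a shield plays independent actions $\pm1$ with mean $x\in[-\frac12,\frac12]$. We take $R(x)=x^2/2$, project exactly, and start at $x=\frac12$.

**Small Variance.** Let all states be safe, let the state record the first action, and let the only cost be $a_0a_1/\gamma$ at time 1. Then $J(x)=x^2$. Use the estimate $2x\pm\sigma$, with a fair random sign and $\sigma=1/(2\sqrt T)$. The prescribed rate is $\eta=2$, so the iterates alternate between $\frac12$ and $-\frac12$. The regret is $\frac14$, although $\beta=\zeta=0$ and $\sigma/\sqrt T=1/(2T)$.

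**Persistent Intervention.** Let a state $s_1$ occur initially with probability $\zeta$, and never afterwards. Let the only costs be $c(s_1,\pm1)=\pm1$, so that $J(x)=\zeta x$. Add a third action leading to an unsafe state. Let $f_t$ propose that action at $s_1$ and agree with $g_t$ elsewhere.

At $s_1$ we have $Z=0$, and elsewhere $Q^h=0$, so the neural gradient vanishes. With exact estimates the shield never moves, and the regret is $\zeta$ for every $T$. Yet the assumptions hold with $\beta=\epsilon=0$, $\sigma=1$ and arbitrarily small $L_J>0$.

## 5 Related Work

The only earlier proof of this theorem that we know is that of [3], together with [4, Theorem A.2]. Two lines of work bear on ours.

**Learning with Shields.** The algorithm, the gradient model (3) and the statement (5) are due to [3]. Anderson, Chaudhuri and Dillig [6] give a similar bound for shields computed from a learned model, again using lemmas from earlier work. Wagener, Boots and Cheng [7] bound the loss of a different intervention scheme linearly in the probability that the optimal policy is interrupted. Our addition is Lemma 1, particularly its use of the safety invariant to eliminate the bias.

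**Approximate Mirror Descent.** We claim no novelty for the descent calculation. It follows the analysis of mirror descent [8] in [9, 10], based on the three-point identity of Chen and Teboulle [11]. Verma et al. [4] obtained a bound of the form (4) for biased gradients and inexact projections. Schlisselberg et al. [12] study inexact steps whose error is measured in objective value. The use of smoothness in Appendix B is also standard; see Lan [13].

## 6 Conclusion

The regret bound for REVEL follows from the shield's invariant and one Bregman identity. Like the original, our analysis assumes a convex cost, a convex shield class and a bounded projection error. It does not establish those assumptions for the piecewise linear implementation in [3].

## Broader Impact

This paper concerns performance guarantees only. Safety in deployment still depends on the correctness of the worst-case model and of the specification.

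## A Theoretical Analysis

This appendix contains the whole proof.

**Proof of Lemma 1.** A trajectory of $(g,\phi,g)$ starts in $\phi$. At any state of $\phi$, condition (1) says that the proposal is accepted and that the next state is again in $\phi$. Thus $Z=1$ almost surely, and (2) and (3) coincide. For a general $h$,
$$\|\nabla J(h)-\nabla_{\mathcal F}J(h)\|=\|\mathbb E_h[(1-Z)X]\|\le M\,\mathbb E_h[1-Z]\le M\zeta.\qquad\square$$

**Proof of Theorem 1.** Put $V(y)=D_R(g^*,y)\ge0$. Expanding the definition of $D_R$ gives
$$V(z)-V(y)=\langle\nabla R(z)-\nabla R(y),\,z-g^*\rangle-D_R(z,y).\tag{6}$$
Since $D_R\ge0$ and $\nabla R$ is $L_R$-Lipschitz, it follows that
$$V(z)-V(y)\le L_RD\,\|z-y\|\qquad(y,z\in\mathcal G).\tag{7}$$

Fix $t$ and write $\widehat\nabla_t=w+e$, where $e=\mathbb E_t\widehat\nabla_t-\nabla J(g_t)$ is the bias. As $h_t$ and $g_t$ are the same policy, Lemma 1 and Assumption 4 give
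$$\|e\|\le b,\qquad\mathbb E_tw=\nabla J(g_t),\qquad\mathbb E_t\|w\|^2\le\sigma^2+G^2.$$

The point $p_t$ minimizes $D_R(\cdot,h_t')$ over the convex set $\mathcal G$, so the derivative of this function at $p_t$ towards $g^*$ is nonnegative:
$$\langle\nabla R(p_t)-\nabla R(g_t)+\eta(w+e),\;g^*-p_t\rangle\ge0.$$
Inserting this into (6) and using strong convexity,
$$V(p_t)-V(g_t)\le\eta\langle w,g^*-p_t\rangle+\eta D\|e\|-\frac\alpha2\|p_t-g_t\|^2.\tag{8}$$
Split $g^*-p_t=(g^*-g_t)+(g_t-p_t)$ and apply Young's inequality,
$$\eta\langle w,g_t-p_t\rangle\le\frac{\eta^2}{2\alpha}\|w\|^2+\frac\alpha2\|p_t-g_t\|^2.$$
By (7), passing from $p_t$ to $g_{t+1}$ increases $V$ by at most $L_RD\epsilon$. Hence
$$V(g_{t+1})-V(g_t)\le\eta\langle w,g^*-g_t\rangle+\frac{\eta^2}{2\alpha}\|w\|^2+\eta D\|e\|+L_RD\epsilon.$$

Convexity gives $\mathbb E_t\langle w,g^*-g_t\rangle=\langle\nabla J(g_t),g^*-g_t\rangle\le J(g^*)-J(g_t)$. Taking expectations and dividing by $\eta$,
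$$\mathbb EJ(g_t)-J(g^*)\le\frac{\mathbb EV(g_t)-\mathbb EV(g_{t+1})}{\eta}+\frac{L_RD\epsilon}{\eta}+\frac{\eta(\sigma^2+G^2)}{2\alpha}+Db.$$
Average over $t=1,\dots,T$. The potentials telescope, with $V(g_{T+1})\ge0$ and $V(g_1)\le L_RD^2$, the latter by (7) with $y=g^*$. This proves (4). Substituting the prescribed rate gives (5). $\square$

## B Additional Results

We record two extensions beyond the analysis in [3]. Write $\tau=\sqrt{1/T+\epsilon}$.

**Proposition 1 (Small learning rates).** *If the prescribed rate $\eta=\tau/\sigma$ satisfies $\eta L_J\le\alpha/2$ and $\eta G\le1$, then (5) holds with $C=(L_RD+1)\max\{D,1\}+1/\alpha$.*

*Proof.* In (8), write $w=\nabla J(g_t)+\xi$ and $r=\|p_t-g_t\|$. Convexity, smoothness and the $G$-Lipschitz continuity of $J$ give
$$\langle\nabla J(g_t),g^*-p_t\rangle\le J(g^*)-J(p_t)+\frac{L_J}2r^2\le J(g^*)-J(g_{t+1})+G\epsilon+\frac{L_J}2r^2.$$
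Young's inequality gives
$$\langle\xi,g^*-p_t\rangle\le\langle\xi,g^*-g_t\rangle+\frac\eta\alpha\|\xi\|^2+\frac{\alpha}{4\eta}r^2.$$
After substitution in (8), the coefficient of $r^2$ is $\eta L_J/2-\alpha/4\le0$. Using (7), $\mathbb E_t\xi=0$ and $\mathbb E_t\|\xi\|^2\le\sigma^2$, we obtain
$$\mathbb EJ(g_{t+1})-J(g^*)\le\frac{\mathbb EV(g_t)-\mathbb EV(g_{t+1})+L_RD\epsilon}{\eta}+G\epsilon+\frac{\eta\sigma^2}{\alpha}+Db.$$
Sum over $1\le t<T$, add $\mathbb EJ(g_1)-J(g^*)\le GD$, and divide by $T$:
$$\operatorname{Reg}_T\le\left(\frac{L_RD}{\eta}+G\right)\left(\frac DT+\epsilon\right)+\frac{\eta\sigma^2}{\alpha}+Db.$$
The claim follows from $G\le1/\eta$ and $\eta=\tau/\sigma$. $\square$

An implementation may take several gradient steps before projecting. The shield can then intervene even after an exact lift, and the second part of Lemma 1 applies.

**Proposition 2 (Several updates per round).** *Suppose each round takes $K$ steps $\nabla R(h^{k+1})=\nabla R(h^k)-\eta v^k$ from $h^0=g_t$ and then projects $h^K$. Suppose that for $k<K$ we have $h^k\in\mathcal H$, and that Assumptions 4 and 6 hold for the estimate $v^k$ at $h^k$, conditionally on the preceding steps. Put $b=\beta+M\zeta$. Then (4) holds with $\eta$ replaced by $K\eta$, and $b$ replaced by*
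$$b'=b+\frac{L_JK\eta\,(G+b+\sigma)}{\alpha}.$$

*Proof.* The round is a single step of rate $K\eta$ along the average of the $v^k$. Write this average as $w+e$, where $w$ is $\nabla J(g_t)$ plus the average of the conditionally centered sampling errors. Then $\mathbb E_tw=\nabla J(g_t)$ and $\mathbb E_t\|w\|^2\le\sigma^2+G^2$.

Lemma 1 gives $\mathbb E\|v^k\|\le G+b+\sigma$, so strong convexity of $R$ yields
$$\alpha\,\mathbb E\|h^k-g_t\|\le\mathbb E\|\nabla R(h^k)-\nabla R(g_t)\|\le K\eta(G+b+\sigma).$$
By Lemma 1 and smoothness, the conditional mean of $v^k$ is within $b+L_J\|h^k-g_t\|$ of $\nabla J(g_t)$. Therefore $\mathbb E\|e\|\le b'$. The proof of Theorem 1 uses no other properties of $w$ and $e$. $\square$
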